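# One Constant Run Predicts Every Cooldown: A Reflection Law for Loss Curves on Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical laws predict the loss under an unseen learning rate schedule by adding up one response for each drop in the learning rate. The response is fitted on several training runs, and its theory rests on quadratic models or other assumed landscapes. We prove that for SGD the response can be read off a single constant learning rate run, by evaluating the loss at averages of two symmetrically placed checkpoints. The resulting *Reflection Law* has no fitted parameters.

The law holds for every loss that is bounded below and has Lipschitz gradient and Hessian, under nondegenerate Gaussian gradient noise. At all but a vanishing fraction of the checkpoints of a long run with learning rate $\eta_0$, it predicts all cooldowns of $t$ steps with error $\widetilde O(\eta_0^3t^{3/2})$, for $t$ between $\eta_0^{-1}$ and nearly $\eta_0^{-4/3}$. We prove a matching lower bound for every predictor that sees the constant run and the loss on its entire linear span. Since the gain from a cooldown has scale $\eta_0$, the horizon of predictability is $\eta_0^{-4/3}$ steps, up to logarithms. When the noise is spread over many directions, minimizing the law on one realized run gives a near-optimal cooldown.

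## 1 Introduction

Large models are often trained at a constant learning rate (LR) and then cooled down (Hu et al., 2024; Hägele et al., 2024). The cooldown lowers the loss considerably, by an amount that depends on its length and shape. Trying each candidate costs another training run.

Luo et al. (2025) posed the *schedule-aware loss curve prediction* problem and answered it with the Multi-Power Law (MPL). They compare a run with the constant-LR run that has the same LR sum, and model the gap by

$$\mathrm{LD}(t)=B\sum_{k=1}^t(\eta_{k-1}-\eta_k)\,G\big(\eta_k^{-\gamma}S_k\big),\qquad S_k:=\sum_{j=k}^t\eta_j .$$

Each drop contributes in proportion to its size, and the contributions add. The full law has seven parameters, fitted on two or three runs. Luo et al. derive a version with $\gamma=0$ for quadratic losses with power-law spectra, and leave non-quadratic losses open.

In this paper we study the following question: *On a general nonconvex loss, does the constant run already determine the loss under every other schedule, and if so, how far ahead?*

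**Our Contribution: Reflection Law.** Let $x_0,x_1,\dots$ be a run at constant LR $\eta_0$ from a checkpoint $x_0$. For two weight vectors, define

$$\Psi(x,x'):=2\,\mathcal L\Big(\frac{x+x'}2\Big)-\frac{\mathcal L(x)+\mathcal L(x')}2 .$$

Given a schedule $\eta_1,\dots,\eta_t$ that starts from the same checkpoint, let $z_k:=\lfloor(\eta_1+\dots+\eta_k)/\eta_0\rfloor$ and $m:=z_t$. We predict its loss by

$$\widehat{\mathcal L}(t):=\mathcal L(x_m)-\sum_{k=1}^t\frac{\eta_{k-1}-\eta_k}{\eta_0}\Big[\mathcal L(x_m)-\Psi\big(x_{z_{k-1}},\,x_{2m-z_{k-1}}\big)\Big].\tag{1}$$

This has the additive shape of the MPL, with each response measured from a checkpoint and its mirror image about the matched step $m$. For linear or cosine decay to zero, $2m\le t$, so the constant run is no longer than the run it predicts. Our contributions are as follows.

1. We bound the error of (1) for nonconvex losses and state-dependent noise. The main term is the cube of the distance travelled. The bound is dimension-free and can hold even when SGD on the quadratic Taylor model diverges (Theorem 1).
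2. For Gaussian noise, we remove all hypotheses on the distance travelled and the sign of the curvature. The law holds at most checkpoints of every smooth loss, for cooldowns of nearly $\eta_0^{-4/3}$ steps (Theorem 2). So does the additive structure of the MPL (Corollary 1).
3. We show that the error rate and the horizon are optimal up to logarithms, among all predictors based on the constant run and merges of its checkpoints (Theorem 3).
4. We show that minimizing (1) gives a provably near-optimal cooldown (Corollary 2).

## 2 Preliminary

**Loss and SGD.** The loss $\mathcal L:\mathbb R^d\to\mathbb R$ satisfies $\|\nabla^2\mathcal L\|\le\Lambda$, and its Hessian is $\rho$-Lipschitz in operator norm. A step with LR $\eta$ maps $\theta$ to $\theta-\eta(\nabla\mathcal L(\theta)+\xi)$. Given the past, $\xi$ has mean zero and covariance $\Sigma(\theta)$. We fix a checkpoint $\theta_0$ and write $\Sigma:=\Sigma(\theta_0)$.

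**Schedules.** We abbreviate $h:=\eta_0$. A schedule is any deterministic sequence $E=(\eta_1,\dots,\eta_t)$ in $[0,h]$. Its iterates are $y_0=\theta_0,y_1,\dots,y_t$, and those of the constant run are $x_0=\theta_0,x_1,\dots$. Set $\eta_{t+1}:=0$ and

$$Z_k:=\frac1h\sum_{j=1}^k\eta_j,\qquad \pi_k:=\frac{\eta_k-\eta_{k+1}}h,\qquad V:=\sum_{k=0}^t|\pi_k| .$$

The weights $\pi_k$ sum to one, and $V=1$ for non-increasing schedules. The law (1) becomes

$$\widehat{\mathcal L}(t)=\sum_{k=0}^t\pi_k\,\Psi(x_{z_k},x_{2m-z_k}).\tag{2}$$

**Notation.** We write $\|\cdot\|_1$ for the trace norm and $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. The letter $C$ denotes a constant that may change between lines. It is absolute, except that it may depend on the exponent $c$ of Assumption 1 when that assumption is in force.

## 3 Derivation of the Reflection Law

We first explain (1) for a quadratic $q(x)=q(0)+\langle b,x\rangle+\frac12x^\top Hx$, with constant noise covariance and $\theta_0=0$.

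### 3.1 Our Approach: Moving Gradient Steps Between Two Checkpoints

For the loss $q$, the statistic $\Psi$ is the classical polar form

$$\Psi_q(x,x')=q(0)+\tfrac12\langle b,x+x'\rangle+\tfrac12x^\top Hx' .$$

It is affine in $x'$, with gradient $\frac12\nabla q(x)$. Let $\Phi_\eta x:=x-\eta\nabla q(x)$ be a noiseless step. Then

$$\Psi_q(x,\Phi_\eta x')=\Psi_q(x,x')-\tfrac\eta2\langle\nabla q(x),\nabla q(x')\rangle=\Psi_q(\Phi_\eta x,x').$$

A step can therefore be moved from one argument to the other. Moving half of $2s$ steps gives

$$\Psi_q(x,\Phi_h^{2s}x)=q(\Phi_h^sx).\tag{3}$$

### 3.2 From One Drop to General Schedules

**Case 1: A drop to a vanishing LR.** Since $\Psi_q$ is affine in its second argument, noise added after step $i$ does not affect the mean of $\Psi_q(x_i,x_{2m-i})$. By (3), this mean is the expected loss at step $m$ of a run whose noise is switched off after step $i$. With $A:=I-hH$, it equals

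$$J(i,m):=q(\Phi_h^m0)+\frac{h^2}2\sum_{l=1}^i\operatorname{tr}\big(\Sigma HA^{2(m-l)}\big).\tag{4}$$

At a fixed LR sum, dropping to a very small LR also switches off the noise.

**Case 2: General schedules.** With $P_k:=\prod_{j=k}^t(I-\eta_jH)$ and $P_{t+1}:=I$, the expected loss under $E$ is

$$J_E:=q(\Phi_{\eta_t}\cdots\Phi_{\eta_1}0)+\frac12\sum_{k=1}^t\eta_k^2\operatorname{tr}\big(\Sigma HP_{k+1}^2\big).\tag{5}$$

The noise variance injected per unit of LR sum is proportional to the LR. So the drop after step $k$ switches off a fraction $\pi_k$ of the noise. This suggests $J_E\approx\sum_k\pi_kJ(z_k,m)$, which is (2). Lemma 1 makes the approximation precise.

## 4 When Does the Reflection Law Hold?

### 4.1 A Bound in Terms of the Distance Travelled

**Theorem 1.** *Let $h\le1/(2\Lambda)$, let $n$ be an integer with $S:=hn\ge1/\Lambda$, and let $E$ satisfy $2Z_t\le n$. Suppose that each iterate $\theta$ among $x_0,\dots,x_n,y_0,\dots,y_t$ satisfies*

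$$\mathbb E\|\theta-\theta_0\|^4\le r^4,\qquad\mathbb E\|\Sigma(\theta)-\Sigma\|_1\le\omega .$$

*Assume one of the following.*

- *(a) $\nabla^2\mathcal L(\theta_0)\succeq-I/S$. In this case put $K:=0$.*
- *(b) $\rho r>0$, and the fourth-moment bound persists when both runs continue at LR $h$ for $K:=\lceil2n\log(2+1/(h\rho r))\rceil$ more steps.*

*Then, with $\ell_n:=\log(n+K)$,*

$$\big|\mathbb E\mathcal L(y_t)-\mathbb E\widehat{\mathcal L}(t)\big|\le CV\Big(\rho r^3\ell_n^2+h\omega\ell_n+h\|\nabla\mathcal L(\theta_0)\|^2+h^2\Lambda\operatorname{tr}\Sigma\Big).\tag{6}$$

The proof is in Appendix A. For a given $r$, the horizon enters only through logarithms. Case (b) places no condition on the sign of the curvature, and the continuation in it is never run by the predictor. The last two terms of (6) come from the finite step size.

The proof also identifies the response that (1) measures.

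**Corollary 1.** *In case (a), up to an error bounded by the right side of (6),*

$$\mathbb E\mathcal L(y_t)=\mathbb E\mathcal L(x_m)-\sum_{k=1}^t(\eta_{k-1}-\eta_k)\,\mathcal G(S_k),\qquad \mathcal G(s):=\tfrac14\operatorname{tr}\big[\Sigma(I-e^{-2sH})\big],$$

*where $H=\nabla^2\mathcal L(\theta_0)$.*

Thus the responses add, and none depends on the earlier drops of the cooldown. These are the two structural hypotheses behind the MPL. The spectral assumption of Luo et al. turns $\mathcal G$ into their power form with $\gamma=0$, but (1) does not need that assumption. The corollary also shows that the gain from a cooldown has scale $h\operatorname{tr}\Sigma$, so an error of $o(h)$ is the natural target.

### 4.2 Main Theorem

The hypotheses of Theorem 1 involve the run that we want to predict. We now show that SGD satisfies them by itself at most checkpoints. We use the Gaussian noise model of Luo et al. and normalize the constants.

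**Assumption 1.** The loss is bounded below and $\Lambda=\rho=1$. The noise is i.i.d. $\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le1$ and $\Sigma\succeq h^cI$, for an arbitrary fixed $c\ge1$.

Let $\vartheta_0,\vartheta_1,\dots$ be a run at LR $h$ from any initial point. Put $\Delta:=\mathcal L(\vartheta_0)-\inf\mathcal L$ and $\ell:=\log(1/h)$.

**Theorem 2.** *Under Assumption 1, let $h$ be sufficiently small in terms of $c$, and let $n,T$ be integers with*

$$h^{-1}\le n\le h^{-4/3}\ell^{-8},\qquad n(\ell^2+\Delta/h)\le T\le h^{-c}.$$

*Take $\theta_0=\vartheta_s$ with $s$ uniform on $\{0,\dots,T-1\}$, and put $\mathcal E:=C\ell^{11}h^3n^{3/2}$. With probability at least $1-C\ell^{-2}$, the checkpoint has the following properties, conditionally on $\theta_0$.*

1. *Every schedule with $t\le n/2$ satisfies $|\mathbb E\mathcal L(y_t)-\mathbb E\widehat{\mathcal L}(t)|\le V\mathcal E$. Corollary 1 holds with the same error.*
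2. *Suppose also that $\Sigma\preceq hI$. With probability at least $1-h$, a single realization of the constant run satisfies $|\widehat{\mathcal L}(t)-\mathbb E\mathcal L(y_t)|\le V\mathcal E$ for all these schedules simultaneously. For each such schedule, $|\mathcal L(y_t)-\mathbb E\mathcal L(y_t)|\le\mathcal E$ with probability at least $1-h$.*

The proof is in Appendix B. Throughout the stated range, $\mathcal E\le Ch/\ell=o(h)$. The theorem assumes no convexity, valley structure or spectral law, and it does not need a minimizer to exist. A truncated schedule is again a schedule, so the whole loss curve is predicted. When $\operatorname{tr}\Sigma=1$, the extra condition in part 2 says that the noise has effective rank at least $1/h$.

### 4.3 No Predictor Does Better

Call a predictor *constant-run based* if it sees only the following:

- the LR $h$, the covariance $\Sigma$, the schedule and the checkpoint index;
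- the trajectory $\vartheta_0,\dots,\vartheta_{T+n}$;
- the loss and its derivatives at every point in the linear span of this trajectory.

Such a predictor can evaluate every possible merge of checkpoints and compute exact Hessians there.

**Theorem 3.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $h$ be sufficiently small, $C_0/h\le n\le h^{-4/3}$ and $n\le T\le h^{-c}$. Then there exist two strongly convex losses, a common covariance $\Sigma\preceq hI$ and a single-drop schedule with $t\le n/2$ such that:*

1. *Both losses satisfy Assumption 1 with exponent $c+1$, and $\Delta=0$.*
2. *For each checkpoint index $s\in[n,T]$, every constant-run based predictor misses $\mathcal L(y_t)$ by at least $c_0h^3n^{3/2}$, with probability at least $0.49$, on one of the two losses.*

The proof is in Appendix C. Together, Theorems 2 and 3 show that the minimax error is $\widetilde\Theta(h^3n^{3/2})$ and that the Reflection Law attains it. At $n\asymp h^{-4/3}$, the unavoidable error has the same order as the gain being predicted.

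## 5 The Reflection Law Induces Near-Optimal LR Schedules

Optimizing a surrogate requires it to be accurate on every schedule that the optimizer might select. Part 2 of Theorem 2 provides this.

**Corollary 2.** *On the event for the constant run in part 2 of Theorem 2, let $\widehat E$ minimize (1) over any family of non-increasing schedules with at most $n/2$ steps. Then the expected final loss of a fresh run with schedule $\widehat E$ is within $2\mathcal E$ of the best in the family.*

*Proof.* All these schedules have $V=1$. Apply the uniform bound once to $\widehat E$ and once to a competitor. ∎

**Cost of a Prediction.** Few merges are needed. By (4) and the bound (8) in Appendix A,

$$|J(i,m)-J(i-1,m)|\le\frac{Ch\operatorname{tr}\Sigma}{m-i+1}.$$

Rounding each lag $m-z_k$ down to a geometric grid of ratio $1+\delta$ therefore adds at most $CV\delta h\operatorname{tr}\Sigma$ to the error. Hence $O(\delta^{-1}\log n)$ loss evaluations serve all schedules with a given matched step $m$.

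## 6 Related Work

**Loss Curve Prediction.** Tissue et al. (2024) and Luo et al. (2025) introduced fitted schedule-aware laws. We take LR sum matching and the additive form from Luo et al., and the telescoping argument in Lemma 3 adapts their proof for quadratics. Functional scaling laws describe general schedules in kernel and random feature regression (Li et al., 2025; Wang et al., 2026), where optimal schedules are also known (Li et al., 2026; Bordelon and Mori, 2026). Qiu et al. (2025) predict other schedules from a constant reference run, using the gradient noise trace and one fitted coefficient. Schaipp et al. (2025) use a convex upper bound, and Wen et al. (2024) assume a river valley landscape. We know of no earlier guarantee for predicting all cooldowns from one run on general smooth nonconvex losses, and of no earlier matching lower bound.

**Checkpoint Merging.** Sandler et al. (2023) relate two-point averaging to halving the LR. They derive other equivalences when gradients on a fixed batch stay nearly constant. Tian et al. (2025) emulate a schedule by the merged model $\sum_k\pi_kx_k$, treating the gradient updates as fixed. Their weights are the same as ours, but the loss of that model can miss the cooldown loss by order $h$, even on a quadratic.

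For example, take $\mathcal L(\theta)=\lambda\theta^2/2$ with unit noise, a stationary start and a drop to $ph$. For small $h\lambda$ and long runs, the merged loss is about $(p^2+(1-p)^2)h/4$, while the true loss is about $ph/4$. These agree only for $p=1/2$ and $p=1$. The law (2) combines loss values and does not try to reconstruct the cooled model.

**Fluctuation and Response.** Inferring a response from an unperturbed trajectory is the idea of the fluctuation-dissipation theorem (Kubo, 1966). Yaida (2019) derived stationary relations of this kind for SGD. Our law does not assume stationarity and allows large relative changes of the LR.

**Local Models of Nonconvex SGD.** Appendix B builds on the analysis of saddle point escape. The ball-exit epochs, the split by the sign of the curvature, and the scales $h^{1/3}$ and $h^{-4/3}$ come from Fang et al. (2019). The coupling argument comes from Jin et al. (2017). We prove the versions that we need, and deduce control of all schedules from control of the constant run.

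Empirically, Meterez et al. (2026) support local quadratic models of language model training. Cai et al. (2026) find that negative curvature can make quadratic dynamics diverge while real training stays stable, a situation that case (b) of Theorem 1 allows. Further failures of quadratic models at large step sizes are reported in arXiv:2612.40275.

## 7 Conclusions

On smooth nonconvex losses, one constant run determines the loss curves of all cooldowns through a formula with no fitted parameters. The formula is minimax optimal up to logarithms, and the worst-case horizon of prediction is $\eta_0^{-4/3}$ steps.

The results have three limitations. First, they concern SGD below the edge of stability. A fixed preconditioner is covered by a linear change of variables, but Adam is not. Second, Theorem 2 is asymptotic, and we have not optimized its logarithms. Third, we report no experiments. Testing (1) on language models needs only forward passes on saved checkpoints and a cooldown to compare with. By Theorem 3, any guarantee at much longer horizons must use structure beyond the smoothness assumed here, and convexity is not enough.

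## Appendix A. Proof of Theorem 1

We first prove superposition for quadratics. We then choose a quadratic that fits the loss along both runs, and compare each observed quantity with (4) or (5). Translate so that $\theta_0=0$. The hypotheses imply $n\ge2$.

### A.1 Superposition for Quadratics

**Lemma 1.** *Let $-I/S\preceq H\preceq\Lambda I$, and define $\mathcal G$ with this $H$. Then both*

$$\Big|J_E-\sum_{k=0}^t\pi_kJ(z_k,m)\Big|\quad\text{and}\quad\Big|J_E-J(m,m)+\sum_{k=1}^t(\eta_{k-1}-\eta_k)\mathcal G(S_k)\Big|$$

*are at most $C(h\|b\|^2+Vh^2\Lambda\operatorname{tr}\Sigma)$.*

*Proof.* Work in an eigenbasis of $H$. Fix an eigenvalue $\lambda$, and let $b_\lambda$ and $\Sigma_{\lambda\lambda}$ be the corresponding entries. Put $a:=h\lambda\in[-1/n,1/2]$, $a_+:=\max(a,0)$, $p_k:=\eta_k/h$ and $Z:=Z_t$.

Suppose numbers $p'_j\in[0,1]$ have sum $s\le n$, and $s'\in[0,n]$ satisfies $|s-s'|\le2$. We claim that

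$$\Big|\prod_j(1-p_j'a)^2-e^{-2as'}\Big|\le C|a|\,e^{-a_+s'}.\tag{7}$$

Since $0\le-x-\log(1-x)\le x^2$ for $|x|\le1/2$, the product differs from $e^{-2as}$ by at most $2a^2se^{-2as}$. Now use $ase^{-as}\le1$ if $a>0$, and $|a|s\le1$ otherwise. The mean value theorem bounds the cost of replacing $s$ by $s'$, which proves (7).

This eigenvalue contributes $-b_\lambda^2\big(1-\prod_k(1-p_ka)^2\big)/(2\lambda)$ to the first term of (5), with the usual limit at $\lambda=0$. The same formula with $m$ full steps applies to (4). By (7), the two contributions differ by at most $Chb_\lambda^2$.

For the noise terms, let $p(u):=p_k$ on $(Z_{k-1},Z_k]$. For an integer $1\le l\le m$, telescoping gives $\sum_{k:z_k\ge l}\pi_k=p(l)$. The contributions to $J_E$ and to $\sum_k\pi_kJ(z_k,m)$ are therefore $\frac h2\Sigma_{\lambda\lambda}$ times

$$I_1=a\sum_kp_k^2\prod_{j>k}(1-p_ja)^2\quad\text{and}\quad I_2=a\int_0^mp(\lceil u\rceil)(1-a)^{2(m-\lceil u\rceil)}\,du .$$

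Compare both with $I[p]:=a\int_0^Zp(u)e^{-2a(Z-u)}du$. Since $|a|\int_0^Ze^{-a_+(Z-u)}du\le1$, (7) gives $|I_1-I[p]|\le C|a|$. Using also $\int_0^m|p(\lceil u\rceil)-p(u)|\,du\le V$ and $Z-m<1$, it gives $|I_2-I[p]|\le CV|a|$. Summing over eigenvalues proves the first bound.

In the same way, the corresponding quantity for $J(m,m)$ is within $C|a|$ of $I[1]$. Finally,

$$I[1]-I[p]=\tfrac12\sum_{k=1}^t(p_{k-1}-p_k)(1-e^{-2\lambda S_k}),$$

which proves the second bound. ∎

### A.2 Choosing the Quadratic

Put $\varepsilon:=\rho r^2\ell_n$ and $\phi(s):=1/(s+1/\Lambda)$.

**Lemma 2.** *There is a deterministic quadratic $q$, independent of $E$, whose Hessian satisfies $-I/S\preceq H\preceq\Lambda I$ and which has the following properties.*

1. *At each of $x_0,\dots,x_n,y_0,\dots,y_t$, we have $\|\nabla\mathcal L-\nabla q\|_{L^2}\le C\varepsilon$. At these points and at all midpoints $(x_i+x_j)/2$, we have $\mathbb E|\mathcal L-q|\le C\varepsilon r$.*
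2. *$\nabla q(x)=H(x-\bar x)-\mathbb Ex_n/S$ for a vector $\bar x$ with $\|\bar x\|\le r$.*
3. *$b:=\nabla q(0)$ satisfies $h\|b\|^2\le h\|\nabla\mathcal L(0)\|^2+C\varepsilon r$.*

*In case (a), $H=\nabla^2\mathcal L(0)$.*

*Proof.* Let $q_0$ be the second-order Taylor polynomial at $0$, with Hessian $H_0$. Then $\|\nabla\mathcal L(x)-\nabla q_0(x)\|\le\rho\|x\|^2/2$ and $|\mathcal L(x)-q_0(x)|\le\rho\|x\|^3/6$.

*Step 1: remove the unstable directions.* Let $\Pi$ project onto the eigenspaces of $H_0$ with eigenvalues below $-1/S$, and let $u(x):=\Pi\nabla q_0(x)$. In case (a), $\Pi=0$. In case (b), we claim that $\|u\|_{L^2}\le C\varepsilon$ at each listed iterate.

Consider the scheduled run, continued up to step $t':=t+K$. With $e^0_l:=(\nabla\mathcal L-\nabla q_0)(y_{l-1})$,

$$u(y_l)=(I-\eta_lH_0)u(y_{l-1})-\eta_lH_0\Pi(e^0_l+\xi_l).$$

Fix $k\le t$ and let $Q_l:=\Pi\prod_{j=k+1}^l(I-\eta_jH_0)^{-1}$. Solve the recursion backward, and take the expectation $\mathbb E_k$ given the first $k$ steps:

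$$u(y_k)=\mathbb E_k\Big[Q_{t'}u(y_{t'})+\sum_{l=k+1}^{t'}\eta_lQ_lH_0e_l^0\Big].$$

We have $\|Q_{t'}\|\le(1+1/n)^{-K}\le h\rho r$. Since $h\|\nabla\mathcal L(0)\|=\|\mathbb Ex_1\|\le r$, we also have $\|u(y_{t'})\|_{L^2}\le r/h+\Lambda r\le2r/h$. So the first term has $L^2$ norm at most $2\rho r^2$.

With $s:=\sum_{j=k+1}^l\eta_j$, we have $\|Q_lH_0\|\le\max_{0\le\mu\le\Lambda}\mu/(1+\mu s)=\phi(s)$. Comparison with an integral gives $\sum_l\eta_l\|Q_lH_0\|\le\log(1+\Lambda h(n+K))\le\ell_n$. This proves the claim for $y_k$, and the same argument applies to the constant run.

Set $q_1(x):=q_0((I-\Pi)x)$. Its Hessian is $H:=(I-\Pi)H_0$, and

$$\nabla q_0-\nabla q_1=u,\qquad q_0(x)-q_1(x)=\tfrac12\langle u(x)+u(0),x\rangle .$$

Since $u$ is affine, $q_1$ has property 1.

*Step 2: adjust the slope.* Define

$$\bar e:=\frac1n\sum_{j<n}\mathbb E(\nabla\mathcal L-\nabla q_1)(x_j),\qquad\bar x:=\frac1n\sum_{j<n}\mathbb Ex_j,\qquad q(x):=q_1(x)+\langle\bar e,x\rangle .$$

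Property 1 persists because $\|\bar e\|\le C\varepsilon$. Summing the updates of the constant run gives $\mathbb Ex_n=-S\nabla q(\bar x)$, which is property 2.

Property 2 implies $h\|b\|\le h\Lambda r+r/n\le r$. Also $\|b\|\le\|\nabla\mathcal L(0)\|+C\varepsilon$. Hence $h\|b\|^2\le h\|b\|\|\nabla\mathcal L(0)\|+C\varepsilon r$, and Young's inequality gives property 3. ∎

### A.3 Comparing the Runs with the Quadratic

From now on, $J_E$ and $J(i,m)$ refer to the quadratic of Lemma 2.

**Lemma 3.** *For $0\le i\le m\le n/2$, each of*

$$\mathcal L(y_t)-J_E\qquad\text{and}\qquad\Psi(x_i,x_{2m-i})-J(i,m)$$

*is a sum of martingale differences plus a remainder of mean absolute value at most $C(\varepsilon r+h\omega)\ell_n$.*

*Proof.* Let $P$ be a product of factors $I-\eta H$, with each $\eta\in[0,h]$ and with LRs summing to $s\le S$. Then $\|P\|\le e$. On a positive eigenvalue, $HP$ has size at most $\lambda e^{-\lambda s}\le2\phi(s)$. On a negative one, it has size at most $e/S\le2e\phi(s)$. With property 2, this gives

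$$\|HP\|\le C\phi(s),\qquad\|P\nabla q(x)\|\le C(\|x\|+r)\phi(s).\tag{8}$$

Since $\eta_k\le1/(2\Lambda)$, comparison with integrals gives

$$\sum_k\eta_k\phi(S_{k+1})\le C\ell_n,\qquad\sum_k\eta_k\phi(S_{k+1})^2\le C\Lambda\tag{9}$$

for every schedule with LR sum at most $S$. By property 1, we may replace $\mathcal L$ by $q$ and $\Psi$ by $\Psi_q$ in the statement.

*The scheduled run.* Let $U_k(x):=q(\Phi_{\eta_t}\cdots\Phi_{\eta_{k+1}}x)$. Then $U_t=q$, $U_{k-1}=U_k\circ\Phi_{\eta_k}$ and

$$\nabla U_k=P_{k+1}^2\nabla q,\qquad B_k:=\nabla^2U_k=HP_{k+1}^2 .$$

Put $e_k:=(\nabla\mathcal L-\nabla q)(y_{k-1})$ and $\bar y_k:=\mathbb E_{k-1}y_k=\Phi_{\eta_k}y_{k-1}-\eta_ke_k$. Then $\|\bar y_k\|_{L^2}\le r$. Since $U_k$ is quadratic, the following identity is exact:

$$\begin{aligned}U_k(y_k)-U_{k-1}(y_{k-1})={}&\tfrac12\eta_k^2\operatorname{tr}(B_k\Sigma)\\&-\eta_k\langle\nabla U_k(\bar y_k),\xi_k\rangle+\tfrac12\eta_k^2\big[\xi_k^\top B_k\xi_k-\operatorname{tr}(B_k\Sigma(y_{k-1}))\big]\\&-\tfrac12\eta_k\big\langle P_{k+1}^2\nabla q(\bar y_k)+P_{k+1}P_k\nabla q(y_{k-1}),\,e_k\big\rangle\\&+\tfrac12\eta_k^2\operatorname{tr}\big[B_k(\Sigma(y_{k-1})-\Sigma)\big].\end{aligned}\tag{10}$$

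Sum over $k$. The first line, together with $U_0(0)$, gives $J_E$. The second line is a martingale difference. All products that occur have LR sum at most $2hZ_t\le S$, so (8) applies. By Cauchy–Schwarz, the last two lines have mean absolute value at most $C\eta_k\phi(S_{k+1})(\varepsilon r+h\omega)$. Now use (9).

*The constant run.* Put $j:=2m-i$, and let $e_l$ and $\xi_l$ now refer to the constant run. Then

$$x_j=\Phi_h^{j-i}x_i-h\sum_{l=i+1}^jA^{j-l}(e_l+\xi_l).$$

By (3), and since $\Psi_q$ is affine in its second argument,

$$\Psi_q(x_i,x_j)=q(\Phi_h^{m-i}x_i)-\frac h2\sum_{l=i+1}^j\big\langle A^{j-l}\nabla q(x_i),\,e_l+\xi_l\big\rangle .\tag{11}$$

The terms with $\xi_l$ are martingale differences. By (8) and (9), those with $e_l$ contribute at most $C\varepsilon r\ell_n$ in mean absolute value. Finally, $q(\Phi_h^{m-i}x_i)$ equals $U_i(x_i)$ for the constant schedule of length $m$. Summing (10) up to $k=i$ compares it with $J(i,m)$ as before. ∎

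*Proof of Theorem 1 and Corollary 1.* Take expectations in Lemma 3 and insert the result into (2). Apply Lemma 1, and bound $h\|b\|^2$ by property 3 of Lemma 2. The first bound of Lemma 1 gives (6). The second gives the corollary, since $\mathcal L(x_m)=\Psi(x_m,x_m)$. ∎

## Appendix B. Proof of Theorem 2

We show that the constant run stays in a small ball around most checkpoints. We then show that this forces the run of every schedule to stay in a comparable ball. Put

$$N:=\lceil\ell^2\rceil n,\qquad\bar S:=hN,\qquad R:=\ell^2h\sqrt N .$$

For small $h$, the range of $n$ gives

$$R\bar S\le2\ell^{-7},\qquad R^2/\bar S=\ell^4h,\qquad R^3\le h,\qquad\bar SR^4\le h,\qquad R^2\ge\ell^6h.\tag{12}$$

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every fixed power of $h$, uniformly as $h\to0$. We freely take union bounds over $h^{-O(1)}$ such events. A centered Gaussian vector $g$ satisfies $\mathbb E\exp(\|g\|^2/(4\|g\|_{L^2}^2))\le\sqrt2$, so $\|g\|\le\ell\|g\|_{L^2}$ w.o.p.

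We also use the descent inequality, valid for $\eta\le1$:

$$\mathcal L\big(\theta-\eta(\nabla\mathcal L(\theta)+\xi)\big)\le\mathcal L(\theta)-\tfrac\eta2\|\nabla\mathcal L(\theta)\|^2+\tfrac\eta2\|\xi\|^2.\tag{13}$$

### B.1 Most Checkpoints Are Quiet

**Lemma 4.** *Start the constant run at any point. Let $\tau$ be the first step $j\le N$ with $\|x_j-x_0\|>R$, and let $\tau=N$ if there is none. Then w.o.p. $\mathcal L(x_\tau)-\mathcal L(x_0)$ is at most $C\ell^2h$, and is at most $-\ell^4h/40$ if the run exits the ball.*

*Proof.* Take $x_0=0$. In this proof, $b:=\nabla\mathcal L(0)$, $H:=\nabla^2\mathcal L(0)$ and $q(x):=\langle b,x\rangle+\frac12x^\top Hx$. W.o.p., all the noise vectors have norm at most $\ell$.

If $h\|b\|\ge2R$, the first step exits, and (13) proves the claim. Otherwise each step up to $\tau$ has length at most $4R$. Then $\|x_\tau\|\le5R$, and by (12) the change in loss is $q(x_\tau)+O(h)$. The errors $e_j:=(\nabla\mathcal L-\nabla q)(x_{j-1})$ have norm at most $R^2$ for $j\le\tau$.

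Superscripts $+$ and $-$ denote projections onto the positive and nonpositive eigenspaces of $H$. Thus $q(x)=q(x^+)+q(x^-)$.

*Nonpositive part.* Let $g_j:=\nabla q(x_{j-1})^-$ and $D_-:=h\sum_{j\le\tau}\|g_j\|^2$. Concavity gives

$$q(x_\tau^-)\le-D_--h\sum_{j\le\tau}\langle g_j,e_j+\xi_j\rangle .$$

The terms with $e_j$ contribute at most $R^2\sqrt{\bar SD_-}\le\sqrt{hD_-}\le D_-/4+h$. Since $\Sigma\preceq I$, the process $\exp\big(-\frac12\sum_j\langle g_j,\xi_j\rangle-\frac18\sum_j\|g_j\|^2\big)$ is a supermartingale. By the maximal inequality, the terms with $\xi_j$ contribute at most $D_-/4+2\ell^2h$, except with probability $e^{-\ell^2}$. Also $\|h\sum_{l\le j}\xi_l^-\|\le R/\ell$ for all $j\le N$, w.o.p. Hence

$$q(x_\tau^-)\le-D_-/2+3\ell^2h,\qquad\|x_\tau^-\|\le\sqrt{\bar SD_-}+2R/\ell .$$

*Positive part.* With $A=I-hH$, write $x_j^+=u_j+v_j+w_j$, where

$$u_j:=-h\sum_{l=0}^{j-1}A^lb^+,\qquad v_j:=-h\sum_{l=1}^jA^{j-l}\xi_l^+,\qquad w_j:=-h\sum_{l=1}^jA^{j-l}e_l^+ .$$

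The number $D_j:=h\sum_{l<j}\|A^lb^+\|^2$ is deterministic, and

$$q(u_j)\le-D_j/2,\qquad\|u_j\|^2\le\bar SD_j,\qquad\|A^jb^+\|^2\le D_j/(hj).$$

The Gaussian vector $v_j$ satisfies

$$\mathbb E\|v_j\|^2\le h^2N,\qquad\mathbb E\,v_j^\top Hv_j\le h,\qquad\mathbb E\langle A^jb^+,v_j\rangle^2\le hD_j .$$

W.o.p., these three bounds hold for all $j\le N$ without the expectation and with an extra factor $\ell^2$.

For $j\le\tau$, we have $\|w_j\|\le hjR^2$, so $|\langle A^jb^+,w_j\rangle|\le\sqrt{hD_j}$. On the positive eigenspaces, $\|hHA^l\|\le1/(l+1)$. Thus $\|Hw_j\|\le C\ell R^2$ and $w_j^\top Hw_j\le C\ell h$. Expanding $q$ around $u_\tau$ now gives

$$q(x_\tau^+)\le-D_\tau/2+(\ell+1)\sqrt{hD_\tau}+C\ell^2h\le-D_\tau/4+C\ell^2h .$$

We also have $\|x_\tau^+\|\le\sqrt{\bar SD_\tau}+2R/\ell$.

Adding the two parts, the change in loss is at most $-(D_-+D_\tau)/4+C\ell^2h$. If $\|x_\tau\|>R$, the two norm bounds force $D_-+D_\tau\ge R^2/(8\bar S)=\ell^4h/8$. This proves both claims for small $h$. ∎

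Call a point $\theta$ *quiet* if $\mathcal L(\theta)-\inf\mathcal L\le h^{-c-1}$ and the constant run from $\theta$ stays within distance $3R$ of $\theta$ for $N$ steps with probability at least $3/4$.

**Lemma 5.** *The checkpoint $\vartheta_s$ is quiet with probability at least $1-C\ell^{-2}$.*

*Proof.* Divide the run into epochs by applying the stopping rule of Lemma 4 repeatedly. Consider the epochs that start before step $T+N$. By the strong Markov property, the conclusion of Lemma 4 holds for all of them w.o.p. At most $T/N+2$ of them end without an exit. If $Y$ of them end with an exit, then

$$-\Delta\le-Y\ell^4h/40+C\ell^2h\,(T/N+2).$$

The lower bound on $T$ now gives $NY/T\le C\ell^{-2}$.

If no exit time lies in $(s,s+N]$, then $[s,s+N]$ is covered by two consecutive epochs. In that case the run stays within $3R$ of $\vartheta_s$ on this interval. At most $NY$ values of $s$ fail the condition. So for uniform $s$, the run leaves this ball with probability at most $C\ell^{-2}$. By Markov's inequality, the second condition for quietness fails with probability at most $4C\ell^{-2}$.

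By (13), $\mathbb E\mathcal L(\vartheta_s)-\inf\mathcal L\le\Delta+Th/2\le h^{-c}$. So the first condition fails with probability at most $h$. ∎

### B.2 A Quiet Checkpoint Controls Every Schedule

**Lemma 6.** *Let $\theta_0=0$ be quiet, and let $S=hn$. Then $\nabla^2\mathcal L(0)\succeq-I/S$ and $\|\nabla\mathcal L(0)\|\le8R$. For every schedule of at most $n$ steps, $\max_k\|y_k\|\le7R$ w.o.p., and $\mathbb E\|y_k\|^4\le(8R)^4$ for all $k$.*

*Proof.* Write $b=\nabla\mathcal L(0)$, $H=\nabla^2\mathcal L(0)$ and $A=I-hH$.

*Curvature.* Suppose the smallest eigenvalue of $H$ is $-\mu<0$, with unit eigenvector $u$. Since $\Sigma\succeq h^cI$, we can write $\xi_1=\xi'+h^{c/2}gu$, where $g\sim\mathcal N(0,1)$ is independent of $\xi'$. Build a second constant run by replacing $g$ with $-g$ and keeping all other noise.

Both runs stay in the ball of radius $3R$ with probability at least $1/2$. Also $|g|\ge1/2$ with probability above $0.6$. Fix an outcome on which both events occur.

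The difference $\delta_j$ of the two runs satisfies $\delta_j=(A-hF_j)\delta_{j-1}$ for $j\ge2$, with $\|F_j\|\le3R$. Moreover, $\delta_1$ is parallel to $u$, $\|\delta_1\|\ge h^{1+c/2}$, and $\|A\|=1+h\mu$. Expanding the product gives

$$\|\delta_N-A^{N-1}\delta_1\|\le(e^{3R\bar S}-1)(1+h\mu)^{N-1}\|\delta_1\| .$$

By (12), it follows that $6R\ge\|\delta_N\|\ge\frac12(1+h\mu)^{N-1}h^{1+c/2}$. Hence $\mu\le C\ell/\bar S\le1/S$ for small $h$.

*Localization.* For a schedule of at most $n$ steps, write $y_k=u_k+v_k+w_k$. The three terms are the linear responses to $b$, to the noise, and to the Taylor remainder of the gradient. By the curvature bound, all products of factors $I-\eta_jH$ that occur have norm at most $e$.

Hence $\|v_k\|\le e\ell h\sqrt n\le R$ for all $k$, w.o.p. Also $\|w_k\|\le eS(7R)^2\le R$ as long as the earlier iterates have norm at most $7R$.

For the constant run, these bounds and $\max_{k\le n}\|x_k\|\le3R$ hold together with positive probability. Its deterministic term $u_n^{\mathrm{const}}$ therefore has norm at most $5R$. For a general schedule, the coordinate of $u_k$ at eigenvalue $\lambda$ is

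$$-b_\lambda\,\frac{1-\prod_{j\le k}(1-\eta_j\lambda)}{\lambda}.$$

The fraction is nonnegative and nondecreasing in each $\eta_j\in[0,h]$, whatever the sign of $\lambda$. So $\|u_k\|\le\|u_n^{\mathrm{const}}\|\le5R$, and induction gives $\max_k\|y_k\|\le7R$ w.o.p.

For the constant run at $k=n$, the fraction equals $h\sum_{l<n}(1-h\lambda)^l\ge1-(1-h)^n\ge1-1/e$. Hence $\|b\|\le8R$.

*Moments.* Summing (13) gives

$$\sum_k\eta_k\|\nabla\mathcal L(y_{k-1})\|^2\le2h^{-c-1}+\sum_k\eta_k\|\xi_k\|^2 .$$

It follows that $\mathbb E\|y_k\|^8\le h^{-O(1)}$. By Cauchy–Schwarz, the event $\|y_k\|>7R$ contributes less than any power of $h$ to the fourth moment. ∎

*Proof of Theorem 2.* By Lemma 5, it suffices to treat a quiet checkpoint. By Lemma 6, case (a) of Theorem 1 applies with $r=8R$ and $\omega=0$. The error is at most

$$CV(R^3\ell^2+hR^2+h^2)\le CVR^3\ell^2\le CV\ell^{11}h^3n^{3/2}.$$

This proves part 1.

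For part 2, we bound the terms of (10) and (11) on a single realization. While the iterates stay within $7R$, their one-step conditional means stay within $8R$. In this ball, the quadratic of Lemma 2 satisfies $\|\nabla\mathcal L-\nabla q\|\le CR^2\ell$ and $|\mathcal L-q|\le CR^3\ell$ pointwise. By (8) and (9), the remainders in Lemma 3 are at most $CR^3\ell^2$ w.o.p.

Stop the martingale terms that are linear in the noise when the run leaves the ball of radius $7R$. Their increments are conditionally Gaussian. By (8) and (9), their conditional variances sum to at most $Ch\|\Sigma\|R^2\le Ch^2R^2$. So their sum is at most $C\ell hR$ in absolute value, w.o.p.

The remaining martingale terms form a centered Gaussian quadratic form, with variance at most $C\sum_k\eta_k^4\|B_k\|^2\le Ch^3$. Such a form exceeds $x$ standard deviations in absolute value with probability at most $Ce^{-x/C}$ (Janson, 1997, Chapter 6). So it is at most $C\ell^2h^{3/2}$ in absolute value, w.o.p. By (12), both martingale bounds are $O(R^3)$.

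Thus $|\mathcal L(y_t)-J_E|\le CR^3\ell^2$ w.o.p. for each schedule. By a union bound, w.o.p. we also have

$$|\Psi(x_i,x_{2m-i})-J(i,m)|\le CR^3\ell^2\qquad\text{for all }0\le i\le m\le n/2 .$$

This last event does not depend on the schedule. Combining it with (2), Lemma 1 and the expectation of Lemma 3 proves part 2. ∎

## Appendix C. Proof of Theorem 3

We use two blocks of coordinates with different curvatures. Every merge of checkpoints lies in a fixed cone, and the cooldown leaves this cone. We hide a bump in the loss where the cooldown ends.

**Construction.** Let $D:=400(T+n)$ and $\theta=(u,v)\in\mathbb R^D\times\mathbb R^D$. Take $\Sigma:=I/(2D)$ and $\vartheta_0:=0$. For small $h$, we have $h^{c+1}I\preceq\Sigma\preceq hI$.

Fix smooth functions $\chi,\psi:[0,\infty)\to[0,1]$ such that

- $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$;
- $\psi=1$ on $[0,\frac1{10}]$ and $\psi=0$ on $[\frac15,\infty)$.

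The first three derivatives of $\chi(\|u\|)\psi(\|v\|)$ have operator norms bounded independently of $D$. Choose an absolute constant $c_1\in(0,\frac1{10})$ so that, after multiplication by $c_1$, these norms are at most one. Choose $M\ge3$ with $60e^{-M/2}\le c_1/2$, and set

$$p:=e^{-4M},\quad t:=\lfloor n/2\rfloor,\quad\lambda:=\frac M{pht},\quad\varrho:=\sqrt{h/\lambda},\quad a:=\frac{e^{-M}\varrho}{20}.$$

The schedule is $\eta_1=\dots=\eta_t=ph$. The two losses are

$$\mathcal L_0:=\tfrac\lambda2\|u\|^2+\lambda\|v\|^2,\qquad\mathcal L_1:=\mathcal L_0+\zeta,\qquad\zeta:=c_1a^3\chi(\|u\|/a)\,\psi(\|v\|/a).$$

The first three derivatives of $\zeta$ have norms at most $a^2$, $a$ and $1$, respectively. For large $C_0$, we have $\lambda\le1/3$. Also $\varrho/\lambda=h^2(pt/M)^{3/2}\le1$, so $a\le\lambda/2$. Hence both losses are strongly convex, satisfy Assumption 1, and attain their minimum at $0$. Note that $a\asymp h\sqrt n$.

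Use the same noise for both losses. A $D\times k$ standard Gaussian matrix has all singular values in $[\sqrt D-\sqrt k-x,\sqrt D+\sqrt k+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Apply this with $x=\sqrt D/20$ to the four matrices that collect the noise of each block in each of the two runs. With probability at least $0.99$, all their singular values lie in $[0.6,0.8]$. We work on this event.

**Lemma 7.** *The two losses generate the same constant run, and they agree on a neighborhood of its linear span.*

*Proof.* Consider a combination $(u,v)=\sum_j\kappa_j\vartheta_j$ of iterates under $\mathcal L_0$. Then $u=-h\sum_l\alpha_l\xi_l^u$ and $v=-h\sum_l\beta_l\xi_l^v$, for finitely supported sequences satisfying

$$\alpha_l=\kappa_l+(1-h\lambda)\alpha_{l+1},\qquad\beta_l=\kappa_l+(1-2h\lambda)\beta_{l+1}.$$

Subtracting gives $\alpha_l-\beta_l=(1-h\lambda)(\alpha_{l+1}-\beta_{l+1})+h\lambda\beta_{l+1}$. Taking Euclidean norms yields $\|\alpha-\beta\|\le\|\beta\|$, so $\|\alpha\|\le2\|\beta\|$. The singular value bounds then give $\|u\|\le3\|v\|$ on the whole span.

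On the closed support of $\zeta$, we have $\|u\|\ge a\ge5\|v\|$ and $u\ne0$. So the support misses the span. By induction on the steps, the run under $\mathcal L_1$ is the same. ∎

**Lemma 8.** *Start the cooldown at $\vartheta_s$ with $n\le s\le T$. Its final loss under $\mathcal L_1$ exceeds its final loss under $\mathcal L_0$ by at least $c_1a^3/2$.*

*Proof.* Write $\vartheta_s=(u_0,v_0)$. Since $h\lambda s\ge M$, the singular value bounds give

$$\|u_0\|^2\ge0.36\,h^2\,\frac{1-e^{-2M}}{2h\lambda}\ge0.16\varrho^2,\qquad\|v_0\|\le\varrho .$$

They also show that, under $\mathcal L_0$, the noise accumulated in either block during the cooldown has norm at most $\sqrt p\,\varrho=e^{-2M}\varrho$ at every step. For small $h$ we have $(1-M/t)^t\ge e^{-M}/2$, so

$$\|u_k\|\ge0.2e^{-M}\varrho-e^{-2M}\varrho\ge2a\qquad(0\le k\le t).$$

In this region $\chi=1$ and $\nabla_u\zeta=0$. The $u$-block therefore follows the same path under both losses.

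Let $v_k^0$ and $v_k^1$ be the $v$-blocks under the two losses, and let $o_k$ be the accumulated noise in $v_k^0$. The gradient $\nabla_v\zeta$ is radial, vanishes at $v=0$, and is $a$-Lipschitz. So under either loss, the $v$-gradient at step $k$ equals $\gamma_kv^i_{k-1}$ for some $\gamma_k\in[1.5\lambda,2.5\lambda]$. Hence

$$v_k^i-o_k=(1-ph\gamma_k)(v_{k-1}^i-o_{k-1})-ph(\gamma_k-2\lambda)\,o_{k-1}.$$

It follows that

$$\|v_t^i\|\le e^{-1.5M}\varrho+\tfrac43e^{-2M}\varrho\le60e^{-M/2}a\le c_1a/2\qquad(i=0,1).$$

In particular, $\zeta=c_1a^3$ at the end of the run under $\mathcal L_1$. Since $\|\nabla\zeta\|\le a^2$, contraction gives $\|v_t^1-v_t^0\|\le a^2/(2\lambda)$. The difference of the final losses is therefore at least

$$c_1a^3-\lambda\,\|v_t^1-v_t^0\|\,\big(\|v_t^1\|+\|v_t^0\|\big)\ge c_1a^3/2 .\qquad∎$$

*Proof of Theorem 3.* Give the predictor the same internal randomness for both losses. With probability at least $0.99$, Lemma 7 shows that it receives identical information, so it returns the same number. On that event, Lemma 8 shows that this number misses one of the two final losses by at least $c_1a^3/4\ge c_0h^3n^{3/2}$. Hence, for one of the two losses, such a miss has probability at least $0.49$. ∎
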